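# CONVERGENCE OF THE LIMITED MEMORY BFGS METHOD TO NONSTATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every memory $m\ge2$, we prove that there is a polynomial in three variables, with bounded level sets, on which the limited memory BFGS method converges from a suitable starting point to a point where the gradient has norm one. The method uses the usual scaling, begins with a steepest descent step, and always takes the first local minimizer along the search direction. With this line search, such a failure is impossible if $m=1$ or if there are at most two variables.

*Key words:* Unconstrained optimization, Limited memory BFGS, Conjugate gradient, Exact line search, Global convergence.

## 1. Introduction

We are concerned with the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is smooth and has gradient $g$. For large $n$, a standard choice is the limited memory BFGS (L-BFGS) method [9, 13],
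$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,\qquad H_1=I. \tag{1.2}$$
Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. With memory $m$, the matrix $H_{k+1}$ is obtained from
$$\theta_kI,\qquad \theta_k=s_k^Ty_k/\|y_k\|^2, \tag{1.3}$$
by applying in turn the updates
$$H\mapsto V_i^THV_i+\frac{s_is_i^T}{s_i^Ty_i},\qquad V_i=I-\frac{y_is_i^T}{s_i^Ty_i},\qquad i=k_0,\dots,k, \tag{1.4}$$
where $k_0=\max\{1,k-m+1\}$. If $m=1$ and the line search is exact, the iterates are those of the Polak-Ribière-Polyak (PRP) conjugate gradient method.

Powell [15] showed that the PRP method can cycle on a nonconvex function. However, it cannot fail with exact line searches if its steps tend to zero [14]. Following Grippo and Lucidi [8], Dai [2] obtained global convergence of the PRP method from a backtracking search that only enforces
$$f_k-f_{k+1}\ge\delta\|s_k\|^2. \tag{1.5}$$
His proof rests on the consequence $\sum\|s_k\|^2<\infty$. There is a related result for unlimited memory. Pu and Yu [16] proved that, on smooth functions, a convergent sequence of DFP iterates with exact line searches has a stationary limit. By Dixon's theorem [6], the same holds for the BFGS method.

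The known smooth counterexamples agree with this picture. In the BFGS examples of Dai [3, 4] and Mascarenhas [10, 12], the iterates approach a cycle. The function in [4] is a polynomial, but it is unbounded below. Diao [5] recently gave an example that covers L-BFGS with any memory, in which the iterates go to infinity. Convergence to a nonstationary point is known for Newton's method [11], and for L-BFGS with $m=1$ on nonsmooth functions [1].

Since L-BFGS lies between the PRP and BFGS methods, one would expect its limits to be stationary on smooth functions too. Theorem 3.6 shows that this is false for every $m\ge2$ and $n\ge3$, even with exact line searches and a polynomial with bounded level sets. The steps in the example decrease geometrically, so the principle behind [2, 14] is lost as soon as a second pair is stored. Theorem 3.7 shows that the conditions $m\ge2$ and $n\ge3$ are necessary.

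We borrow the idea of a self-similar orbit from [3, 12, 15]. Our orbit is only asymptotically self-similar, and a polynomial cannot be fitted to arbitrary data at infinitely many points. We therefore find an approximate orbit and correct it by a fixed point argument. The polynomial depends on $m$, and only its lowest order terms are explicit.

## 2. Preliminaries

We use the following exact line search.

**Line Search (E).** *Take $\alpha_k$ to be the first local minimizer of $f(x_k+\alpha d_k)$ on $\alpha>0$.*

Since $H_{k+1}y_k=s_k$, this search gives
$$a_k:=s_k^Ty_k>0,\qquad g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0\qquad(k\ge1). \tag{2.1}$$

Now let $x_k,g_k$ be any sequences in $\mathbb R^3$ that satisfy (2.1). For $k\ge2$, define
$$\omega_k=s_{k-1}\times s_k,\qquad D_k=\omega_k^Ts_{k+1},\qquad \xi_k=y_{k-1}^Ts_{k+1}/a_{k-1}. \tag{2.2}$$
By (2.1), $y_{k-1}$ and $\omega_k$ form a basis of $s_k^\perp$. Hence there is a unique $\gamma_k$ such that
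$$g_{k+1}=c_ky_{k-1}+\gamma_k\omega_k,\qquad c_k=y_k^Ts_{k-1}/a_{k-1}. \tag{2.3}$$
Cramer's rule gives
$$D_k\,p=(p^Ts_{k-1})\,\omega_{k+1}+(p^Ts_{k+1})\,\omega_k\qquad\text{for all }p\perp s_k. \tag{2.4}$$

The next lemma reduces an L-BFGS iteration to one scalar equation.

**Lemma 2.1.** *Let $n=3$, $m\ge2$ and $k\ge2$, and suppose that (2.1) holds. Then $s_{k+1}$ is a positive multiple of $-H_{k+1}g_{k+1}$ if and only if*
$$c_kD_k=\gamma_k\xi_kh_k, \tag{2.5}$$
*where*
$$h_k=\sum_{i=k_0+1}^{k-1}\frac{D_i^2}{a_{i-1}}\prod_{l=i+1}^{k-1}\xi_l^2+\theta_k\|\omega_{k_0+1}\|^2\prod_{l=k_0+1}^{k-1}\xi_l^2. \tag{2.6}$$

*Proof.* We first show that $h_k=\omega_k^TH_{k+1}\omega_k$. The last two updates do not change this number, since $\omega_k\perp s_{k-1},s_k$. For the earlier ones, $s_{i-1}^T\omega_{i+1}=D_i$, and (2.4) with $p=y_{i-1}$ gives
$$V_{i-1}\omega_{i+1}=-\xi_i\omega_i. \tag{2.7}$$
Undoing the updates one at a time yields (2.6).

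The last update does not change the bilinear form of the matrix on $s_k^\perp$, and the matrix before that update maps $y_{k-1}$ to $s_{k-1}$. Thus the inner products of $H_{k+1}g_{k+1}$ with the basis $y_k,y_{k-1},\omega_k$ of $\mathbb R^3$ are
$$(0,\ a_{k-1}c_k,\ \gamma_kh_k).$$
Those of $s_{k+1}$ are $(0,\ a_{k-1}\xi_k,\ D_k)$. So the two vectors are parallel exactly when (2.5) holds. The sign follows from $g_{k+1}^Ts_{k+1}<0$ and the positive definiteness of $H_{k+1}$. ∎

We also use two classical theorems. By the Schauder-Tychonoff theorem [17], a continuous map of a countable product of closed Euclidean balls into itself has a fixed point. By Dugundji's theorem [7], a continuous map from a closed subset of a metric space into a nonempty convex subset of a Euclidean space extends continuously to the whole metric space, with values in the same convex set.

## 3. Main Results

Fix $m\ge2$ and write $x=(u,v,z)$. Define
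$$q=2m+2,\quad \mu=2^{1-q},\quad z_*=\frac{3\mu}{2-\mu},\quad \nu=qz_*-\mu,\quad K=\frac{15\nu}{22(q+1)}.$$
Note that $\nu>(q-1)\mu$. Let
$$\chi(t)=K\int_0^t(s^2-1)(4-s^2)\,ds,\qquad \phi(u,v)=v^{q+1}\chi(u/v)-z_*uv^q.$$
Then $\phi$ is a homogeneous polynomial of degree $q+1$ that is even in $v$. Since $\chi(2)-\chi(1)=22K/15$, its partial derivatives satisfy
$$\phi_u(1,1)=\phi_u(2,1)=-z_*,\qquad \phi_v(1,1)-\phi_v(2,1)=\mu. \tag{3.1}$$
Near the origin, our objective will be close to
$$f_0(u,v,z)=(1+u)z+v^q/q+\phi(u,v)+\tilde\phi(u,v). \tag{3.2}$$
Here $\tilde\phi$ is a polynomial, even in $v$, whose terms have degree at least $q+2$. It is chosen in Lemma 3.3.

The iterates from $x_3$ on are grouped into cycles. Whenever cycle $j\ge0$ is discussed, we write
$$k=2j+3,\qquad \tau=\tau_j=2^{-j}\tau_0,\qquad R=\operatorname{diag}(1,(-1)^j,1),$$
where $\tau_0>0$ is small. We look for points and gradients of the form
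$$\begin{aligned}
x_k&=R\,(\tau A,\ \tau Y,\ \tau^qZ), & s_k&=R\,(\tau(B-A),\ \tau^2S,\ \tau^{q+1}T),\\
g_k&=\nabla f_0(x_k)+\tau^qRr, & g_{k+1}&=\nabla f_0(x_{k+1})+\tau^qRr'.
\end{aligned} \tag{3.3}$$
The scalars $A,B,Y,Z,S,T$ and the vectors $r,r'\in\mathbb R^3$ depend on $j$. The triple $(A,B,Y)$ will be near $(2,1,1)$. Thus the iterates zigzag to the origin, moving alternately almost parallel to the $u$-axis and the $v$-axis.

With three more unknowns $\lambda,b,w$ for each cycle, we impose
$$\begin{gathered}
g_{k+1}^Ts_k=0,\qquad g_{k+2}^Ts_{k+1}=0,\\
y_k-\tau\lambda g_{k+2}-(-1)^jw\,\omega_{k+1}=0,\\
y_{k+1}^Ts_k-\tau^{q+2}b=0,\qquad y_{k+1}^Ts_{k+2}=0.
\end{gathered} \tag{3.4}$$
If these seven scalar equations hold for all $j$, then the two equalities in (2.1) hold for all indices from 3 on. Writing $[p]_3$ for the third component of $p$ and using (2.4), we also get
$$\begin{gathered}
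a_k=\tau^{q+3}\lambda b,\qquad 
D_{k+1}=\frac{[\tau^{q+2}b\,\omega_{k+2}-a_{k+2}\omega_{k+1}]_3}{[g_{k+2}]_3},\\
\xi_{k+1}=\frac{(-1)^jwD_{k+1}-\tau\lambda a_{k+2}}{a_k},\qquad
\gamma_{k+2}=\frac{[g_{k+3}-c_{k+2}y_{k+1}]_3}{[\omega_{k+2}]_3}.
\end{gathered} \tag{3.5}$$
Moreover $c_{k+1}=1/(\tau\lambda)$ and $\gamma_{k+1}=-(-1)^jw/(\tau\lambda)$. Therefore (2.5) at the indices $k+2$ and $k+1$ becomes
$$h_{k+2}-\frac{c_{k+2}D_{k+2}}{\gamma_{k+2}\xi_{k+2}}=0,\qquad w+\frac{(-1)^jD_{k+1}}{\xi_{k+1}h_{k+1}}=0. \tag{3.6}$$

When (3.4) does not hold, we take (3.5) as the *definition* of its four left-hand sides, and we put $\theta_i=a_i/\|y_i\|^2$. All other quantities in (3.6) keep their formulas from Section 2. Let $F_j\in\mathbb R^9$ consist of the left-hand sides of (3.4) and (3.6), divided respectively by
$$\tau^{q+1},\quad\tau^q,\quad\tau^q,\quad(-1)^j\tau^q,\quad\tau,\quad\tau^{q+1},\quad\tau^{q+1},\quad\tau^{q+5},\quad1.$$

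The first two steps affect $F_j$ only if $j\le m$, and only through four nonnegative numbers in (2.6). For now we treat these as parameters satisfying
$$\frac{D_3^2}{a_2},\ \ \frac{\xi_3^2D_2^2}{a_1}\le C\tau_0^{q+4},\qquad
C^{-1}\tau_0^4\le\xi_3^2\|\omega_3\|^2,\ \ \xi_3^2\xi_2^2\|\omega_2\|^2\le C\tau_0^4, \tag{3.7}$$
where $C$ depends only on $m$.

Collect the unknowns of cycle $j$ as
$$U_j=(A,B,Y,Z,S,T,\lambda,\beta,w,r,r').$$
Here $\beta=b_j$ if $m\ge3$, and $\beta=b_{j+1}$ if $m=2$. The reference value is
$$U_*=(2,1,1,z_*,0,0,-1,b_*,0,0,0),$$
where $b_*<0$ is determined in the next proof. If $m=2$, we set $b_0=b_*$. Finally, in the formula for $\theta_{k+1}$ we treat
$$\kappa_j=\tau^{2-2q}[y_{k+1}]_3^2$$
as a separate variable.

**Lemma 3.1.** *For $j>m$,*
$$F_j=F^0(U_j,U_{j+1},U_{j+2})+\tau F^1(\tau,\kappa_j,U_{j-m},\dots,U_{j+2}), \tag{3.8}$$
*where $F^0$ and $F^1$ are independent of $j$ and analytic near $\tau=\kappa_j=0$, $U_i=U_*$. For $j\le m$, (3.7) implies $F_j=F^0+O(\tau)$ near this point. The function $F^0$ does not depend on $\tilde\phi$, and $F^0(U_*,U_*,U_*)=0$.*

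*Proof.* The reflection in $v$ preserves $f_0$ and inner products, and changes the signs of $D_i$, $\gamma_i$ and $[\omega_i]_3$. The factors $(-1)^j$ compensate for this, so we may take $j$ even.

Say that a quantity has *order* $p$ if it is $\tau^p$ times an analytic function of the variables in (3.8). Its *coefficient* is the value of that function at the reference point. From (3.1)–(3.3), we obtain the following componentwise orders and coefficients.

| vector | orders | coefficients |
|---|---|---|
| $s_k$ | $1,\ 2,\ q+1$ | $-1,\ 0,\ 0$ |
| $s_{k+1}$ | $1,\ 1,\ q$ | $0,\ -3/2,\ -3\mu/2$ |
| $g_k,\ g_{k+1}$ | $q,\ q-1,\ 0$ | $0,\ 1,\ 1$ |
| $y_k$ | $q,\ q,\ 1$ | $0,\ \mu,\ -1$ |
| $y_{k+1}$ | $q,\ q-1,\ 1$ | $0,\ -1-\mu,\ 0$ |
| $\omega_{k+1}$ | $q+2,\ q+1,\ 2$ | $0,\ -3\mu/2,\ 3/2$ |
| $\omega_{k+2}$ | $q+2,\ q+1,\ 2$ | $0,\ 3\mu/4,\ -3/4$ |

The entries for the next cycle follow by halving $\tau$ and reflecting. The leading terms of the scalars are therefore
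$$\begin{aligned}
a_k&\sim-b_*\tau^{q+3}, & a_{k+1}&\sim\tfrac32(1+\mu)\tau^q,\\
\theta_k&\sim-b_*\tau^{q+1}, & \theta_{k+1}&\sim\tfrac32(1+\mu)^{-1}\tau^{2-q},\\
D_{k+1}&\sim-\tfrac34b_*\tau^{q+4}, & D_{k+2}&\sim\tfrac9{16}\mu(1+\mu)\tau^{q+2},\\
\xi_{k+1}&\sim2^{-q-3}\tau, & \xi_{k+2}&\sim-\tfrac12,\\
c_{k+2}&\sim\tfrac12\mu\tau, & \gamma_{k+2}&\sim-\tfrac43\tau^{-2}.
\end{aligned}$$
In particular, all these scalars have nonzero coefficients.

Mark the variables of cycle $j+1$ by a plus sign, and put
$$\begin{gathered}
N=Z+\phi_u(A,Y)+r_1,\qquad N'=Z+\phi_u(B,Y)+r_1',\\
\bar Y=-Y^+/2,\qquad E=\bar Y^{q-1}-Y^{q-1},\qquad \Delta=2^{-q}N^+-N'.
\end{gathered}$$
The first seven components of $F_j$ are polynomials in $\tau$ and the unknowns. At $\tau=0$ they are
$$\begin{aligned}
F^0_1&=N'(B-A)+Y^{q-1}S+T,\\
F^0_2&=\bar Y^{q-1}(\bar Y-Y)+2^{-q}Z^+-Z,\\
F^0_3&=N'-N,\\
F^0_4&=(q-1)Y^{q-2}S+\phi_v(B,Y)-\phi_v(A,Y)+r_2'-r_2-\lambda\bar Y^{q-1},\\
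F^0_5&=B-A-\lambda,\\
F^0_6&=(B-A)\Delta+ES,\\
F^0_7&=(B^+-A^+)\Delta/2-ES^+/4.
\end{aligned} \tag{3.9}$$
They vanish at the reference point by (3.1) and the choice of $z_*$.

Next consider $h_{k+2}$. If $m=2$, it equals $\theta_{k+2}\|\omega_{k+2}\|^2$, which has order $q+5$. If $m\ge3$, it contains the term $D_{k+1}^2/a_k$ of order $q+5$. Every other term then carries the factor $\xi_{k+1}^2$ and has order at least $q+6$. In both cases
$$F^0_8=\beta P-Q,$$
where $P$ and $Q$ involve no $b_i$ or $w_i$. At the reference point, $P<0$ and $Q=\frac{27}{64}\mu^2(1+\mu)$. We define $b_*$ to be the value of $Q/P$ there.

In $h_{k+1}$, the term containing $\theta_{k+1}$ has a positive coefficient and order at most
$$(2-q)+4+2(m-2)=0.$$
The other terms have order at least $q+4$. Hence $1/h_{k+1}$ is analytic, and $F_9^0=w$.

For $j\le m$, (3.7) gives the same upper bounds for the remaining terms of $h_{k+2}$ and the same lower bound for $h_{k+1}$. This proves the assertion for these $j$. ∎

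Let $L_0,L_1,L_2$ be the derivatives of $F^0$ at the reference point with respect to its three arguments. We use two nine-dimensional spaces of variations of $U$:

- $\mathcal S_1$, in which $r$ and $r'$ are held fixed;
- $\mathcal S_2$, in which $A,B,Y,r_2,r_3,r_3'$ are held fixed.

The first moves the points on a given function. The second adjusts the gradients.

**Lemma 3.2.** *The map $L_0$ is invertible on $\mathcal S_1$. For $0\le\rho\le1$, the map $L_0+\rho L_1+\rho^2L_2$ is invertible on $\mathcal S_2$.*

*Proof.* We show that the kernels are trivial, writing a dot for a variation. Components 8 and 9 give $\dot\beta=\dot w=0$ once the other variations vanish, so only (3.9) needs attention.

For the first map, components 7, 6, 3 and 1 give in turn $\dot N'=\dot S=\dot N=\dot T=0$. Components 2 and 5 give $\dot Z=\mu\dot Y$ and $\dot\lambda=\dot B-\dot A$. At the points $(t,1)$ with $t=1,2$, Euler's relation gives
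$$\phi_{uu}=\chi''(t),\qquad \phi_{uv}=-t\chi''(t)-qz_*,\qquad \phi_{vv}=q\phi_v-t\phi_{uv}.$$
Thus $\dot N=\dot N'=0$ means that $\dot A$ and $\dot B$ equal $(t+\nu/\chi''(t))\dot Y$, with $t=2$ and $t=1$ respectively. The corresponding variation of $\phi_v+\mu u$ is
$$\big(q\phi_v(t,1)+(\mu-\nu)t-\nu^2/\chi''(t)\big)\dot Y.$$
Component 4 is the difference of these values at $t=1$ and $t=2$. Since $\chi''(1)=6K$ and $\chi''(2)=-12K$, we get
$$\Big((q-1)\mu+\nu-\tfrac{11}{30}(q+1)\nu\Big)\dot Y=0.$$
The bracket is negative, because $(q-1)\mu<\nu$ and $q\ge6$. Hence all variations vanish.

For the second map, component 2 gives $\dot Z=0$. Components 6 and 7 read
$$-\dot\Delta+E\dot S=0,\qquad -\dot\Delta/2-\rho E\dot S/4=0,$$
with $E=-1-\mu$. So $\dot\Delta=\dot S=0$. Component 3 and $\dot\Delta=2^{-q}\rho\dot N-\dot N'$ now give $\dot N=\dot N'=0$, and hence $\dot r_1=\dot r_1'=0$. Components 5, 4 and 1 give $\dot\lambda=\dot r_2'=\dot T=0$. ∎

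Let $C_0$ bound the norms of the inverses of $L_0$ on $\mathcal S_1$ and $\mathcal S_2$. Fix an integer $M\ge2q$ such that
$$C_0(\|L_1\|+\|L_2\|)\,2^{-M}\le\tfrac12. \tag{3.10}$$

**Lemma 3.3.** *There are a polynomial $\tilde\phi$ as in (3.2) and a polynomial curve $\bar U(\tau)$ with the following properties. We have $\bar U(0)=U_*$, and along the curve $(A,B,Y)=(2,1,1)$ and $r=r'=0$. For $U_i=\bar U(\tau_i)$ and $j>m$, we have $\kappa_j=0$ and $F_j=O(\tau_j^{M+1})$.*

*Proof.* The stated form of $\bar U$ gives $[y_{k+1}]_3=0$, so $\kappa_j=0$. Start with $\bar U=U_*$ and $\tilde\phi=0$. Suppose that $F_j=\tau^l\eta+O(\tau^{l+1})$ for some $l\ge1$. By Lemma 3.2, there is $\dot U\in\mathcal S_2$ with
$$(L_0+2^{-l}L_1+4^{-l}L_2)\dot U=-\eta.$$
By (3.8), adding $\tau^l\dot U$ to $\bar U$ makes the residual $O(\tau^{l+1})$.

Instead of changing $r$ and $r'$, add to $\tilde\phi$ a term $u^{q+1+l}\pi(v^2/u^2)$, where $\pi$ is a cubic. By Hermite interpolation at $1/4$ and $1$, we can make its gradient equal $(\dot r_1,0)$ at $(2,1)$ and $(\dot r_1',\dot r_2')$ at $(1,1)$. This has the same effect on $F_j$, up to $O(\tau^{l+1})$. Repeat for $l=1,\dots,M$. ∎

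From now on $f_0$ is fixed. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\tau_0\to0$ and are uniform in $j$ and in the unknowns. Put
$$J=qM,\qquad W_j=\tau_j^{\min\{(j+1)/q,\ M\}}.$$
For small $\tau_0$,
$$\begin{gathered}
W_{j+1}\le2^{-M}W_j,\qquad \tau_j^{M+1}=o(W_j),\\
\tau_jW_{j-m}=o(W_j)\ \ (j>m),\qquad \tau_j=o(W_j)\ \ (j\le m).
\end{gathered} \tag{3.11}$$

Let $\mathcal X$ be the set of sequences $X=(X_j)_{j\ge0}$ with $\|X_j\|\le W_j$, where $X_j\in\mathcal S_2$ for $j<J$ and $X_j\in\mathcal S_1$ for $j\ge J$. It is compact and metrizable in the product topology. Through (3.3), the values $\bar U(\tau_j)+X_j$ determine all points $x_i$ with $i\ge3$. We also use them to define $g_i$ for $3\le i\le2J+2$. The later gradients will be those of the final polynomial.

Let $\mathcal X_0\subset\mathcal X$ be the closed subset on which (3.4) holds for $j=0$. We now supply the first two steps.

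**Lemma 3.4.** *If $\tau_0$ is small, there are $x_1,x_2,g_1,g_2$, continuous in $X\in\mathcal X_0$, such that:*

*(i) (2.1) holds for the indices $1,2$, and $s_i$ is a positive multiple of $-H_ig_i$ for $i=1,2$;*

*(ii) (2.5) holds for the indices $2,3$, and (3.7) holds;*

*(iii) $s_1$ and $s_2$ have negative first components, and $s_2^T\nabla^2f_0(x_3)s_2>0$.*

*Proof.* Write $\tau=\tau_0$. Let $p=(-\tau,\tau,p_3)$ be orthogonal to $g_3$, so that $p_3\sim-\tau^q$. Put $\omega=p\times s_3$. Its components are $O(\tau^{q+2})$, $\tau^{q+1}(1+o(1))$ and $\tau^2(1+o(1))$.

Let $\bar g\in\operatorname{span}\{p,s_3\}$ satisfy $\bar g^Tp=-\tau^q$ and $\bar g^Ts_3=-a_3$. Then $\bar g=-\tau^{q-1}((0,1,0)+o(1))$. For positive numbers $\epsilon,\ell,a_1$, define
$$\begin{gathered}
g_2=\bar g+\epsilon\omega,\qquad p'=\tau^{-q}p+g_2/\|g_2\|^2,\qquad g_1=-p'/\|p'\|^2,\\
s_1=a_1p',\qquad s_2=\ell p.
\end{gathered}$$
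We choose $\epsilon$ after $\tau_0$, small enough for all $X$ in the compact set $\mathcal X_0$. Constants in $O(\epsilon)$ may depend on $\tau_0$.

One checks directly that $g_2^Tp'=y_1^Tp=y_2^Ts_3=0$, that $s_1^Ty_1=a_1$, and that $a_2=\ell\tau^q$. Also
$$H_2g_2=\theta_1(g_2-\|g_2\|^2p')=-\theta_1\|g_2\|^2\tau^{-q}p.$$
This proves (i). At $\epsilon=0$ we have $p'=\tau^{1-q}((-1,0,0)+o(1))$. Together with $p^T\nabla^2f_0(x_3)p\sim(q-1)\tau^q$, this proves (iii).

Put $\Omega=p'\times p$. Since $y_1\perp\Omega$, equation (2.5) at index 2 reads
$$a_1=\theta_2\,\frac{(g_3^T\Omega)(y_1^Ts_3)}{c_2\,\Omega^Ts_3},\qquad\text{where}\quad \Omega^Ts_3=\omega^Tp'=\epsilon\frac{\|\omega\|^2}{\|g_2\|^2}.$$
At $\epsilon=0$ we have $g_3^T\Omega<0$, and (2.3) gives $c_2\,y_1^Ts_3=g_3^Ts_3<0$. So this equation defines $a_1=\ell\Lambda/\epsilon$, where $\Lambda$ is independent of $\ell$ and is positive and continuous up to $\epsilon=0$. It follows, using (2.7), that
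$$D_2^2/a_1=\ell^3O(\epsilon),\qquad \xi_2^2\|\omega_2\|^2=\ell^2(\|\omega\|^2+O(\epsilon)). \tag{3.12}$$

For index 3, the table in Lemma 3.1 gives
$$c_3\sim(1+\mu)\tau,\quad D_3\sim-\tfrac32(1+\mu)\ell\tau^{q+2},\quad \gamma_3\sim\frac1{\ell\tau^2},\quad \xi_3\sim-\frac{3(2+\mu)}{2\ell}.$$
After division by $\gamma_3\xi_3\ell^2$, equation (2.5) becomes
$$\ell\Big(\frac{(1+\mu)^2}{2+\mu}\tau^{q+5}(1+o(1))+O(\epsilon)\Big)=\theta_3(\|\omega\|^2+O(\epsilon)),$$
where the error terms do not depend on $\ell$. Since $\theta_3\|\omega\|^2\sim-b_*\tau^{q+5}$, the solution $\ell$ lies between two positive constants that depend only on $m$. These estimates and (3.12) give (3.7). ∎

Next we realize the finitely many prescribed gradients by a polynomial. Let $\mathcal B$ be the ball $\|x\|\le\frac52\tau_J$. For small $\tau_0$, it contains $x_i$ exactly when $i\ge2J+3$.

**Lemma 3.5.** *If $\tau_0$ is small, there are polynomials $e_X$ of bounded degree, continuous in $X\in\mathcal X_0$, such that $f=f_0+e_X$ and $\psi_i(t)=f(x_i+ts_i)$ satisfy:*

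*(a) $\nabla f(x_i)=g_i$ for $i\le2J+2$;*

*(b) for $i=1,2$, we have $\psi_i'<0$ on $[0,1)$, $\psi_i''(1)>0$, and $\psi_i(0)-\psi_i(1)>a_i$;*

*(c) $\|\nabla^2e_X\|<\tau_0^{q-1}W_0^{1/2}$ on the segments $[x_i,x_{i+1}]$ with $3\le i\le2J+2$;*

*(d) $e_X/\|x\|^{2M}$ is a polynomial whose $C^2(\mathcal B)$ norm is less than one;*

*(e) $f(x)\to\infty$ as $\|x\|\to\infty$.*

*Proof.* Fix $X$. We first construct a smooth function $e$ that satisfies (a)–(c) and vanishes near $\mathcal B$.

For each point $x_i$ of a cycle $j<J$, multiply $(g_i-\nabla f_0(x_i))^T(x-x_i)$ by a rescaled cutoff function that equals one near $x_i$ and is supported within distance $\tau_j/10$ of it. These supports are disjoint and miss $\mathcal B$. The sum has Hessian $O(\tau_0^{q-1}W_0)$. It satisfies (c), and it satisfies (a) for $i\ge3$.

All further changes are supported in the half-space $u>2\tau_0$. This contains $x_1,x_2$ and misses all segments from $x_3$ on. First make
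$$f(x)=g_i^T(x-x_i)+\|x-x_i\|^2\quad\text{near }x_i,\qquad i=1,2.$$
By Lemma 3.4, we then have $\psi_i''(1)>0$ for $i=1,2$, and $\psi_i'$ is negative near $0$ and just to the left of $1$.

Now add a smooth nondecreasing function of $u$ alone. Take it to be zero for $u\le2\tau_0$, constant in small neighborhoods of the first coordinates of $x_1,x_2,x_3$, and sufficiently steep in between. Since $u$ decreases along both steps, (b) follows.

Approximate $e/\|x\|^{2M}$ by a polynomial in the $C^2$ norm on a ball containing all the segments, and multiply by $\|x\|^{2M}$. The remaining gradient errors $\eta_i$ at the points $x_i$ are removed by subtracting
$$\sum_{i\le2J+2}\frac{\Pi_i(x)}{\Pi_i(x_i)}\,\eta_i^T(x-x_i),\qquad
\Pi_i(x)=\|x\|^{2M}\prod_{l\le2J+2,\ l\ne i}\|x-x_l\|^2. \tag{3.13}$$
Before this correction, add a small positive multiple of an even power of $\|x\|$ whose degree exceeds those of all the other polynomials, including $f_0$ and (3.13). This ensures (e).

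Given (a), the first two conditions in (b) say that $\psi_i'(t)/(t-1)$ extends to a positive continuous function on $[0,1]$. So (b)–(d) are open conditions, and they hold if the approximation is close enough. For all nearby parameters in $\mathcal X_0$, recomputing only (3.13) gives a continuous family satisfying (a)–(e).

For each parameter, conditions (a)–(e) are preserved by convex combinations. A finite partition of unity on $\mathcal X_0$ completes the proof. ∎

We can now prove the main theorem.

**Theorem 3.6.** *Let $m\ge2$ and $n\ge3$. There are a polynomial $f$ on $\mathbb R^n$ with bounded level sets and a starting point $x_1$ such that the L-BFGS method (1.2)–(1.4) with line search (E) satisfies*
$$\|x_k\|=O(2^{-k/2}),\qquad \lim_{k\to\infty}\|g_k\|=\|\nabla f(0)\|=1. \tag{3.14}$$
*Every step satisfies the strong Wolfe conditions*
$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\sigma_2|g_k^Ts_k|$$
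*for all $0<\sigma_1\le1/(4m+4)$ and $\sigma_2\ge0$. Moreover, $f_k-f_{k+1}\ge\delta\|s_k\|^{2m+3}$ for some $\delta>0$ and all $k$.*

*Proof.* It suffices to treat $n=3$. For larger $n$, add the squares of the other variables and start those variables at zero.

By Dugundji's theorem, extend $e_X$ and the four numbers in (3.7) continuously from $\mathcal X_0$ to $\mathcal X$, preserving (d) and (3.7). For $j\ge J$, choose $r,r'$ in (3.3) so that $g_k,g_{k+1}$ are the gradients of $f_0+e_X$. By (d), these vectors $r,r'$ are $O(\tau_j^{2M-1-q})$. Thus, for all $j$,
$$U_j=\bar U(\tau_j)+X_j+O(\tau_j^{M+1}).$$
Each $F_j$ is now a continuous function of $X\in\mathcal X$.

For $j<J$ we have $A=2$, $B=1$ and $r_3=r_3'=0$. For $j\ge J$ we have $W_j=\tau_j^M$. Hence $[y_{k+1}]_3=O(\tau_j^{M+1})$ in every cycle, and
$$\kappa_j=O(\tau_j^{2M+4-2q})=O(\tau_j^{M+1}).$$
Lemmas 3.1 and 3.3, together with (3.11), therefore give for every $j\ge0$
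$$F_j=L_0X_j+L_1X_{j+1}+L_2X_{j+2}+o(W_j). \tag{3.15}$$
Indeed, for $j>m$ the approximate solution leaves a residual $O(\tau_j^{M+1})$, and the change in $\tau F^1$ is $O(\tau_jW_{j-m})$. For $j\le m$ the error is $O(\tau_j)$. In both cases, linearizing $F^0$ costs a further $o(W_j)$.

Consider the map
$$X_j\mapsto X_j-L_0^{-1}F_j,$$
where the inverse takes values in $\mathcal S_2$ for $j<J$ and in $\mathcal S_1$ otherwise. By (3.10), (3.11) and (3.15), it maps $\mathcal X$ into itself if $\tau_0$ is small. It therefore has a fixed point $X$, at which every $F_j$ vanishes. In particular, $X\in\mathcal X_0$.

Put $f=f_0+e_X$. Then $g_i=\nabla f(x_i)$ for all $i$. Relations (2.1) hold for all $i\ge1$, and (2.5) holds for all $i\ge2$. By Lemmas 2.1 and 3.4, every $s_i$ is a positive multiple of the L-BFGS direction.

It remains to check the line search. We have $\psi_i'(0)=-a_i<0$ and $\psi_i'(1)=0$ for all $i$. The first two steps are covered by Lemma 3.5(b). In cycle $j$, conditions (c) and (d) show that $e_X$ contributes $o(\tau^{q+1})$ to $\psi_k''$ and $\psi_{k+1}''$. Hence, uniformly on $[0,1]$,
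$$\begin{aligned}
\tau^{-q-1}\psi_k''(t)&=\chi''(2-t)+o(1),\\
\tau^{-q}\psi_{k+1}''(t)&=\tfrac94(q-1)(1-\tfrac32t)^{q-2}+o(1).
\end{aligned}$$
Integration from $t=1$ gives
$$\begin{aligned}
\tau^{-q-1}\psi_k'(t)&=-\chi'(2-t)+o(1),\\
\tau^{-q}\psi_{k+1}'(t)&=-\tfrac32\big((1-\tfrac32t)^{q-1}+\mu\big)+o(1).
\end{aligned} \tag{3.16}$$
Both limits in (3.16) are negative on $(0,1)$ and have positive derivative at $1$. The second is also negative at $0$. For the first, $\psi_k'(0)<0$ and $\chi''(2)<0$ show that $\psi_k'$ is negative on a fixed interval starting at $0$. Thus $\psi_i'<0$ on $[0,1)$ and $\psi_i''(1)>0$ for every $i$. Each step is the one chosen by line search (E).

Integrating (3.16), the two decreases in cycle $j$ are
$$\big(\tfrac{22}{15}K+o(1)\big)\tau^{q+1}\qquad\text{and}\qquad\Big(\tfrac32\mu+\frac{1-\mu/2}{q}+o(1)\Big)\tau^q.$$
They exceed $a_k/(2q)$ and $a_{k+1}/(2q)$, which gives the Wolfe conditions. Both steps have length $O(\tau)$ and $q+1=2m+3$, so the last assertion also follows.

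Finally, (3.3) and $\nabla f(0)=(0,0,1)$ give (3.14), and Lemma 3.5(e) gives bounded level sets. ∎

The next result shows that Theorem 3.6 covers every memory and dimension for which such an example exists, and that the exponent $2m+3$ cannot be replaced by 2. Its arguments are the classical ones of [14] and [9].

**Theorem 3.7.** *Let $f$ be continuously differentiable, and suppose that the L-BFGS iterates with line search (E) converge to $x_*$. Then $g(x_*)=0$ in each of the following cases: (i) $m=1$; (ii) $n\le2$; (iii) $f$ is twice continuously differentiable and (1.5) holds for some $\delta>0$ and all $k$.*

*Proof.* Suppose that $g(x_*)\ne0$, and put $p_k=s_k/a_k$. Since $y_k^Tp_k=1$ and $y_k\to0$, we have $\|p_k\|\to\infty$. We show in each case that $p_k$ is bounded.

If $m=1$, then (1.4) gives
$$p_{k+1}=\big((y_k^Tg_{k+1})p_k-g_{k+1}\big)/\|g_{k+1}\|^2. \tag{3.17}$$
This also holds if $n=2$, because $y_k^Tp_{k+1}=0$ and $g_{k+1}^Tp_{k+1}=-1$ then determine $p_{k+1}$. The coefficient of $p_k$ tends to zero, so $p_k$ is bounded. The case $n=1$ is trivial.

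In case (iii), Taylor's theorem gives $f_k-f_{k+1}=a_k/2+o(\|s_k\|^2)$. Hence $a_k\ge\delta\|s_k\|^2$ for large $k$, while $\|y_k\|=O(\|s_k\|)$. By (1.3) and (1.4), $H_k$ is bounded. So is its inverse, because
$$\operatorname{tr}H_{k+1}^{-1}\le n/\theta_k+\sum_{i=k_0}^k\|y_i\|^2/a_i.$$
Therefore $p_k=-H_kg_k/(g_k^TH_kg_k)$ is bounded. ∎

## 4. Discussion

With line search (E) and the scaling (1.3), the limits of the L-BFGS method are stationary for all smooth functions if and only if $m=1$ or $n\le2$. Restricting attention to polynomials with bounded level sets does not change this answer. Consequently, analyticity, bounded level sets, the strong Wolfe conditions with small $\sigma_1$, and finite path length do not together imply convergence to a stationary point.

The failure comes from the interaction of memory and scaling. On every second step, $y_k$ is almost parallel to the gradient and $s_k^Ty_k$ is very small. The next step hardly changes the gradient, so (1.3) produces a very large multiple of the identity. The stored pair suppresses this multiple in the gradient direction, and the new search direction is again almost tangent to a level set. With $m=1$, that pair has already been discarded.

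The example is a worst case in exact arithmetic, and we have not shown that it attracts an open set of starting points. By Theorem 3.7, it does not satisfy (1.5) itself, although its steps are square summable. We do not know whether a similar example exists without the scaling (1.3), or whether the degree of the polynomial can be bounded independently of $m$.
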